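# Sharp Range Conditions for Identification and Oracle-Rate Estimation in Sample Selection Models with an Ordered-Choice Endogenous Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sample selection models in which a discrete endogenous regressor records where an index plus an independent error falls among unknown thresholds. We take the first-stage and selection indices as given, with rectangular joint support, and show that the range of the first-stage index decides what can be learned.

Under unrestricted effect heterogeneity and a positive continuous error density, some weighted average effect between adjacent interior categories of widths $w$ and $w'$ is point identified if and only if the range is at least $w+w'-\gcd(w,w')$.

For an additive outcome equation we find the minimax rate for the effect of one step. We assume $J$ interior categories of comparable width, densities bounded below, and $\gamma$ derivatives for the error functions. Let $r$ be the range in units of the largest admissible width. The rate is $\sqrt{J/n}+J^{-\gamma}$ for $r<1$, it is $\sqrt{J/n}+\min(J/\sqrt n,J^{-\gamma})$ for $1<r<2$, and it is the oracle rate $\sqrt{J/n}$ for $r\ge2$. Estimating the indices adds an explicit term to the upper bounds. In contrast, with an analytic first-stage error law and large $J$, estimators valid under the instrumental variable restriction alone have large-sample error at least $e^{cJ}/\sqrt n$.

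Keywords: Control Function, Discrete Regressors, Endogeneity, Minimax Rates, Oracle Estimation, Ordered Choice, Sample Selection

JEL Classification Codes: C14, C24, C25, C36

## 1 Introduction

Many outcomes are recorded only for a self-selected group, and many of the choices that explain them are counts, such as children, years of schooling or quarters of childcare. The question of interest is often the effect of one particular step, for example a third child.

Ozabaci (n.d.) addresses selection and endogeneity together in additive models, aiming for the precision of an oracle. For a continuous regressor she uses a control function. For a discrete one she regards that approach as unavailable, since the first-stage error cannot be recovered. She turns to two-stage least squares and develops the theory for a binary regressor.

This leaves two questions. Can the first stage still control for endogeneity when the regressor is discrete? Can oracle precision be kept when the regressor has many values? We answer both for an ordered-choice first stage, which is the many-valued version of the one in her simulations.

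The positive results come from one comparison. To compare two categories, average each over a window of the first-stage index whose length is the width of the *other* category. For suitably placed windows, the two averages refer to exactly the same distribution of unobservables. No model for the errors is needed.

We obtain three main results, taking the indices as given.

1. With unrestricted heterogeneity, we find the exact index range needed to identify an average effect between two interior categories (Theorem 2.1).
2. In the additive model, with $J$ categories of comparable width and smooth error functions, the minimax rate changes when the range passes one category width and again at two (Theorem 5.1). From two widths onward, a difference of weighted means attains the oracle rate.
3. With an analytic first-stage error law, the restriction behind two-stage least squares costs a factor exponential in $J$. If the index can move nobody across two thresholds, the control function restriction does not remove this cost (Theorem 4.3).

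Section 2 presents the models and the identification theorem, and Section 3 the estimators. Section 4 gives their asymptotic properties and Section 5 the finite sample minimax rates. Section 6 concludes. Formal assumptions and proofs are in the Appendix.

## 2 Methodology

Nonparametric control function estimators for continuous regressors are developed by Newey, Powell and Vella (1999), and with selection by Das, Newey and Vella (2003). Ozabaci, Henderson and Su (2014) obtain oracle properties under additivity. Sunada (2026) obtains optimal rates with a nonseparable first stage, again for a continuous regressor. For discrete regressors, Das (2005) uses instrumental variables with a fixed support, and Vella (1993) uses generalized residuals from a parametric error law.

With heterogeneous effects, an instrument identifies an average across steps (Angrist and Imbens, 1995). Particular steps can be isolated with instruments that shift the thresholds separately (Heckman, Urzua and Vytlacil, 2006; Lee and Salanié, 2018), or with large support (Lewbel and Yang, 2016). Chesher (2005) and Rose and Shem-Tov (2021) derive bounds. Lewbel and Yang are closest to us, since they also integrate over the index. We use one index with bounded range and determine how long that range must be.

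Both of our models have the form

$$
\begin{cases}
X=j \quad\text{if } c_{j-1}<T+U\le c_j,\qquad j=0,\dots,J+1,\\
D=1\{V<S\},\\
Y=D\,Y^*(X),
\end{cases}\tag{2.1}
$$

where $-\infty=c_{-1}<c_0<\dots<c_J<c_{J+1}=\infty$. We observe $(Z,X,D,Y)$. The errors $(U,V)$ are independent of $Z$, and their law and the thresholds are unknown.

The indices $T=T(Z)$ and $S=S(Z)$ may be additive functions of many variables. Their joint support is $[0,\tau]\times[0,1]$ with $\tau>0$, so $T$ can vary while $S$ is held fixed. We treat them as known in this section. Categories $1,\dots,J$ are *interior* and have widths $w_j=c_j-c_{j-1}$.

### 2.1 Model H: Unrestricted Heterogeneity

In Model H the potential outcomes are integrable and, jointly with $(U,V)$, independent of $Z$. Covariates that enter the outcome are held fixed. The pair $(U,V)$ has a positive continuous density on $\mathbb R^2$. For interior $j<k$ and a bounded $\kappa\ge0$ with positive mean, define

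$$
\theta_\kappa=E\big[\kappa(U,V)\{Y^*(k)-Y^*(j)\}\big]\big/E[\kappa(U,V)].
$$

Fix $s\in[0,1]$ and let $M_j(t)=E[Y1\{X=j\}\mid T=t,S=s]$. If $\tau\ge c_k-c_{j-1}$, the comparison described in the introduction is

$$
\int_{c_k-c_j}^{c_k-c_{j-1}}M_k(t)\,dt-\int_0^{w_k}M_j(t)\,dt
=E\big[\kappa_0(U)1\{V<s\}\{Y^*(k)-Y^*(j)\}\big],\tag{2.2}
$$

where $\kappa_0(u)$ is the length of $[u,u+w_k]\cap[c_{j-1},c_j]$.

Let $\gcd(w,w')$ be the largest number of which both $w$ and $w'$ are integer multiples. Set it to zero when $w/w'$ is irrational.

**Theorem 2.1** *In Model H, with known indices and $1\le j<k\le J$, there is a weight $\kappa$ for which $\theta_\kappa$ is point identified, whatever the law of the potential outcomes, if and only if*

$$
\tau\ \ge\ c_k-c_{j-1}-\gcd(w_j,w_k).
$$

*Sufficiency requires no knowledge of the thresholds or the error law. Necessity holds even when both are known and the outcomes are binary.*

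For adjacent categories of equal width, a range of one width is enough. For generic widths their sum is needed, so (2.2) cannot be improved.

The quantity $w+w'-\gcd(w,w')$ is familiar from the periodicity theorem of Fine and Wilf (1965). Our proof shows that an identified weight must tile the line under two lattices at once. We bound its support by counting zeros of its Fourier transform, an idea from Kolountzakis and Wolff (1999); see also Etkind and Lev (2023).

### 2.2 Model A: Additive Outcome Equation

Model A adds to (2.1) the restrictions

$$
Y^*(j)=g_j+h(Z)+\varepsilon,\qquad E[\varepsilon\mid Z,U,V]=E[\varepsilon\mid U,V].\tag{2.3}
$$

Here $h$ collects the effects of the included covariates. The main target is the step effect $\theta_j=g_{j+1}-g_j$. No smoothness is imposed on $g$.

Assumptions A1–A4 in the Appendix describe the class of structures. The widths lie between $\Delta/L$ and $\Delta=1/J$, for a constant $L$. The relevant densities are bounded below, and the error functions have $\gamma\ge1$ bounded derivatives. We measure the range by

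$$
r=\tau/\Delta .
$$

Each interior category holds about $n/J$ observations. An oracle who knows everything except $g$ therefore has the rate $\sqrt{J/n}$.

Model A implies the restriction behind two-stage least squares with a selection correction:

$$
E[Y-g_X-h(Z)\mid Z,D=1]\ \text{ depends on } Z \text{ only through } S.\tag{2.4}
$$

## 3 Estimation

We allow preliminary estimates $\widehat T,\widehat S,\widehat h$ from independent data, with values in $[0,\tau]$, $[0,1]$ and $[-L,L]$. We condition on them and write

$$
\delta=\|\widehat T-T\|_2+\|\widehat S-S\|_2+\|\widehat h-h\|_2,\qquad \widetilde Y_i=Y_i-\widehat h(Z_i).
$$

The norms are taken under the law of $Z$. Step 1 uses one sample of size $n$ and the later steps use another. Splitting a single sample changes only constants.

Fix interior $j<k$ and put $d=c_{k-1}-c_j$. Let $K_x(t)$ be the polynomial in $t$ of degree below $\gamma$ such that $\tau^{-1}\int_0^\tau K_x(t)p(t)\,dt=p(x)$ for every polynomial $p$ of degree below $\gamma$. Define kernels $\chi_x$, for $x\in[0,\bar x]$, as follows.

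- If $r\le1$, set $\bar x=\Delta$ and $\chi_x=K_x$.
- If $r>1$, set $\bar x=\max(\Delta,\tau/2)$ and $\chi_x(t)=\chi((t-x)/\tau)$. Here $\chi$ is a fixed smooth probability density supported in $[0,1-\bar x/\tau]$.

**1.a** Choose $\omega\in[0,L]^n$ to minimize

$$
\Xi=\sup_{|e|\le\tau,\ |e'|\le1}\Big|\frac1n\sum_i\omega_ie(\widehat T_i)-\frac1\tau\int_0^\tau e\Big|.
$$

**1.b** For each threshold $l$, compute

$$
\widehat F_l(x)=\frac{n^{-1}\sum_i\omega_i\chi_x(\widehat T_i)1\{X_i\le l\}}{n^{-1}\sum_i\omega_i\chi_x(\widehat T_i)}.
$$

Estimate a distance $c_l-c_{l'}$ by a minimizer of $|\widehat F_l(x)-\widehat F_{l'}(0)|$ over $[0,\bar x]$. Use zero if the denominator falls below $1/2$ for some $x$. This gives the $\widehat w_l$ and $\widehat d$, with $\widehat d=0$ when $k=j+1$.

**2** For a function $\ell$ on $[-2,2]\times[0,1]$, define the category averages

$$
A_+\ell(t,s)=\int_0^1\ell(d+w_ky-t,s)\,dy,\qquad A_-\ell(t,s)=\int_0^1\ell(-w_jy-t,s)\,dy.
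$$

Let $\widehat A_\pm$ use the estimated distances. Choose weights $a,b$ to minimize

$$
\sup_{\|\ell\|_{C^\gamma}\le1}\Big|\frac1n\sum_i\big(a_i\widehat A_+\ell-b_i\widehat A_-\ell\big)(\widehat T_i,\widehat S_i)\Big|
+\sup_{\|e\|_{C^1}\le1}\Big|\frac1n\sum_ia_ie(\widehat S_i)-\int_0^1e\Big|.\tag{3.1}
$$

The weights lie in $[0,M]$ if $r\ge2$ and in $[-M,M]$ otherwise. The constant $M$ is sufficiently large and depends only on $L$, $\gamma$ and $\min(r,2)$.

**3** Let $\bar Y_k$ be the $a$-weighted mean of $\widetilde Y_i$ over selected units with $X_i=k$. Let $\bar Y_j$ be the $b$-weighted mean over selected units with $X_i=j$. Set $\widehat\theta_{jk}=\bar Y_k-\bar Y_j$.

Step 1.b uses the shift restriction of Klein and Sherman (2002). Step 2 is a convex minimax balancing problem, as in Kallus (2020) and Hirshberg and Wager (2021). What it balances here is the law of an unobserved variable.

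For $1<r<2$ we also use a recursive estimator.

**2′** Put $\widehat w_0=0$. For $k=0,\dots,J$, choose $a^k\in[0,M]^n$ to minimize

$$
\sup_e\Big|\frac1n\sum_ia_i^ke(\widehat T_i-\widehat w_k,\widehat S_i)-\bar e\Big|.
$$

The supremum is over functions on $[-1,1]\times[0,1]$ with $e,\partial_te,\partial_se,\partial_s\partial_te$ bounded by one. The number $\bar e$ is the average of $e$ over $[0,\tau-\Delta]\times[0,1]$.

**3′** With $v_{ki}=D_i(a_i^k1\{X_i\le k\}-a_i^01\{X_i\le k-1\})$, solve the triangular system

$$
\sum_iv_{ki}\Big(\widetilde Y_i+\sum_{l=0}^{k-1}\widetilde\theta_l1\{X_i\le l\}\Big)=0,\qquad k=1,\dots,J.\tag{3.2}
$$

Final estimates are truncated to $[-3L,3L]$ and set to zero when undefined.

## 4 Asymptotic Properties

The bounds in the first theorem hold uniformly in $n$, $J$, the categories and the structure.

**Theorem 4.1** *Consider Model A under Assumptions A1–A4, with $1\le j<k\le J$.*

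*(i) If $r\ge2$ and $k-j+1\le\max(2,r/2)$, then*
$$\widehat\theta_{jk}-(g_k-g_j)=O_P\big(\sqrt{J/n}+\delta\big).$$

*(ii) For fixed $0<r<2$,*
$$\widehat\theta_{j,j+1}-\theta_j=O_P\big(\sqrt{J/n}+J^{-\gamma}+\delta\big).$$

*(iii) For fixed $1<r<2$, if $J^2(n^{-1/2}+\delta)\le1$, then*
$$\widetilde\theta_j-\theta_j=O_P\big(J(n^{-1/2}+\delta)\big).$$

If $\tau$ stays fixed as $J$ grows, every interior contrast is a sum of a bounded number of those in (i). Every such contrast is then estimated at the oracle rate, provided $\delta=O(\sqrt{J/n})$. The dimension of $Z$ enters only through $\delta$.

For inference, let $\tilde a_i$ and $\tilde b_i$ be the normalized weights in $\bar Y_k$ and $\bar Y_j$, equal to zero for units outside the respective means. Set

$$
\widehat\sigma^2=\sum_i\tilde a_i^2(\widetilde Y_i-\bar Y_k)^2+\sum_i\tilde b_i^2(\widetilde Y_i-\bar Y_j)^2.
$$

**Theorem 4.2** *Under the conditions of Theorem 4.1(i), let $\gamma\ge2$ and $\operatorname{Var}(\varepsilon\mid Z,U,V)\ge1/L$. If $J\to\infty$, $J/n\to0$ and $\delta=o(\sqrt{J/n})$, then*

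$$
\{\widehat\theta_{jk}-(g_k-g_j)\}/\widehat\sigma\xrightarrow{D}N(0,1).
$$

The next theorem gives lower bounds at a fixed, known first stage. Call an accuracy $\epsilon$ *attainable* in a model if some estimator is within $\epsilon$ of $\theta_j$ with probability at least $3/4$ under every structure in that model.

**Theorem 4.3** *Fix a design, thresholds and a law of $(U,V)$ satisfying A1–A3, with $V$ independent of $U$. Let $h=0$ and $1\le j<J$. Suppose the distribution function $F$ of $U$ is smooth, with $|F^{(m)}|\le(Bm)^m$ on $[-1,1]$ for all $m\ge1$ and some $B\ge1$. There are $c>0$ and $J_0$, depending only on $B$ and $L$, such that for $J\ge J_0$ and all sufficiently large $n$, every attainable accuracy is at least:*

*(i) $e^{cJ}/\sqrt n$, if only (2.4) and A4 are imposed on the outcome, whatever $r$ is;*

*(ii) $e^{cJ}/\sqrt n$ in Model A under A1–A4, if $\tau<\min_kw_k$;*

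*(iii) $c\,|p_j/p_{j+1}-1|\,J/\sqrt n$ in Model A under A1–A4, if $\tau<2\min_kw_k$, where $p_k=P(X=k\mid T=0)$.*

Normal and logistic errors satisfy the derivative bound. Part (i) covers two-stage least squares with any choice of instruments. Compared with Theorem 4.1(i), it shows that setting aside the control function restriction can cost an exponential factor. Part (ii) describes a case in which the doubt about control functions is justified.

## 5 Finite Sample Properties

Let $R(n,J,r)$ be the infimum of the attainable accuracies for $\theta_j$ in Model A under A1–A4, when $T$, $S$ and $h$ are known. The thresholds and the error law remain unknown.

**Theorem 5.1** *Uniformly over $2\le J\le n$ and $1\le j<J$,*

$$
R(n,J,r)\asymp
\begin{cases}
\sqrt{J/n}+J^{-\gamma}, & 0<r<1,\\[2pt]
\sqrt{J/n}+\min\big(J/\sqrt n,\ J^{-\gamma}\big), & 1<r<2,\\[2pt]
\sqrt{J/n}, & 2\le r\le J.
\end{cases}
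$$

*The constants depend only on $L$, $\gamma$ and $\min(r,2)$. The rates are unchanged if the thresholds and the law of $(U,V)$ are known and $(\varepsilon,U,V)$ is fully independent of $Z$.*

For fixed $J$ and large $n$, the quantity $nR^2$ is unbounded in the first regime, of order $J^2$ in the second, and of order $J$ in the third. The three rates coincide once $J\gtrsim n^{1/(2\gamma+1)}$. At that point the categories are narrow enough for smoothness alone to connect them.

Each regime has a simple explanation.

- When $r<1$, a category can contain people who never leave it. Their errors can offset a change in $g_j$.
- When $1<r<2$, the categories can be linked recursively. However, errors can be concentrated in small groups so that every interior category always holds the same error mass. This imitates an effect proportional to $1/p_j$.
- When $r\ge2$, the windows in (2.2) fit inside the support and remove the confounding using two categories alone.

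## 6 Conclusion

For an ordered-choice regressor, the usefulness of a control function depends on the range of the first-stage index relative to the category widths. Given the indices, we found the exact range needed for identification under unrestricted heterogeneity. In the additive model we found the ranges at which the minimax rate changes, and estimators that attain each rate.

We have not determined the rate at $r=1$ or the optimal constants. We also take the preliminary error $\delta$ as given. Our upper bounds match the lower bounds only when its contribution is no larger than the remaining terms.

## References

Angrist, J. D., and Imbens, G. W. (1995), "Two-Stage Least Squares Estimation of Average Causal Effects in Models with Variable Treatment Intensity," *Journal of the American Statistical Association*, 90.

Chesher, A. (2005), "Nonparametric Identification under Discrete Variation," *Econometrica*, 73.

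Das, M. (2005), "Instrumental Variables Estimators of Nonparametric Models with Discrete Endogenous Regressors," *Journal of Econometrics*, 124.

Das, M., Newey, W. K., and Vella, F. (2003), "Nonparametric Estimation of Sample Selection Models," *Review of Economic Studies*, 70.

Etkind, M. M., and Lev, N. (2023), "Functions Tiling Simultaneously with Two Arithmetic Progressions," *Proceedings of the London Mathematical Society*, 127.

Fine, N. J., and Wilf, H. S. (1965), "Uniqueness Theorems for Periodic Functions," *Proceedings of the American Mathematical Society*, 16.

Heckman, J. J., Urzua, S., and Vytlacil, E. (2006), "Understanding Instrumental Variables in Models with Essential Heterogeneity," *Review of Economics and Statistics*, 88.

Hirshberg, D. A., and Wager, S. (2021), "Augmented Minimax Linear Estimation," *Annals of Statistics*, 49.

Kallus, N. (2020), "Generalized Optimal Matching Methods for Causal Inference," *Journal of Machine Learning Research*, 21.

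Klein, R. W., and Sherman, R. P. (2002), "Shift Restrictions and Semiparametric Estimation in Ordered Response Models," *Econometrica*, 70.

Kolountzakis, M. N., and Wolff, T. (1999), "On the Steinhaus Tiling Problem," *Mathematika*, 46.

Lee, S., and Salanié, B. (2018), "Identifying Effects of Multivalued Treatments," *Econometrica*, 86.

Lewbel, A., and Yang, T. T. (2016), "Identifying the Average Treatment Effect in Ordered Treatment Models without Unconfoundedness," *Journal of Econometrics*, 195.

Newey, W. K., Powell, J. L., and Vella, F. (1999), "Nonparametric Estimation of Triangular Simultaneous Equations Models," *Econometrica*, 67.

Ozabaci, D. (n.d.), "Additive Nonparametric Sample Selection Models with Endogeneity," preliminary working paper, University of Connecticut.

Ozabaci, D., Henderson, D. J., and Su, L. (2014), "Additive Nonparametric Regression in the Presence of Endogenous Regressors," *Journal of Business & Economic Statistics*, 32.

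Rose, E. K., and Shem-Tov, Y. (2021), "How Does Incarceration Affect Reoffending? Estimating the Dose-Response Function," *Journal of Political Economy*, 129.

Sunada, K. (2026), "Closed-Form Estimation and Uniform Inference in Additively Separable Triangular Models with a Nonseparable First Stage," arXiv:2608.22605.

Vella, F. (1993), "A Simple Estimator for Simultaneous Models with Censored Endogenous Regressors," *International Economic Review*, 34.

## 7 Appendix

### 7.1 List of Terms

- $f$ and $F$ are the density and distribution function of $U$, and $p_k(t)=P(X=k\mid T=t)$.
- $Q(u,s)=P(U\le u,V<s)$ and $q=\partial_uQ$.
- $\Gamma(u,s)=E[\varepsilon1\{U\le u,V<s\}]$.
- $\eta=n^{-1/2}+\delta$, and $P_n$ is the empirical measure.
- $\|\cdot\|_{C^\gamma}$ is the largest supremum norm among derivatives of order at most $\gamma$.
- $C$ and $c$ are positive constants depending only on $L$, $\gamma$ and $\min(r,2)$, except as stated in Theorem 4.3.
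- $O_2(x)$ denotes a variable with root mean square at most $Cx$.
- $O_P(x)$ denotes a variable that, for each $\alpha>0$, is at most $C_\alpha x$ in absolute value with probability at least $1-\alpha$.

### 7.2 Assumptions A

The integer $\gamma\ge1$, the constant $L\ge100$, and $J\ge2$ and $r$ are known. Observations are IID.

**Assumption A1.** With $\Delta=1/J$, we have $c_0=0$ and $\Delta/L\le w_j\le\Delta$ for $j=1,\dots,J$.

**Assumption A2.** $\tau=r\Delta\le1$, and $(T/\tau,S)$ has a density $\varphi\ge1/L$ on its support $[0,1]^2$.

**Assumption A3.** On $[-3,3]\times[0,1]$, the functions $f,Q,q,\Gamma,\partial_u\Gamma$ have $C^\gamma$ norms at most $L$, and $q\ge1/L$.

**Assumption A4.** $|g_j|\le L$, $|h|\le L$ and $E[\varepsilon^4\mid Z,U,V]\le L$.

Since $f\ge q$, interior categories have probabilities of order $\Delta$. Each end category has probability at least $2/L$.

### 7.3 Proof of Theorem 2.1

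*Sufficiency.* The condition implies that $w_j$, $w_k$ and $d=c_{k-1}-c_j$ are each at most $\tau$. Any distance $c_l-c_{l'}\in[0,\tau]$ is identified as the unique solution $x$ of

$$P(X\le l\mid T=x)=P(X\le l'\mid T=0).$$

These conditional probabilities and the functions $M_j$ are continuous in the indices, so they are identified on the whole support.

Suppose first that $w_j/w_k$ is irrational. By independence and Fubini's theorem, the second integral in (2.2) equals $E[\kappa_0(U)1\{V<s\}Y^*(j)]$. The first has the same form, with $Y^*(k)$ and with weight equal to the length of

$$[u+c_k-c_j,\ u+c_k-c_{j-1}]\cap[c_{k-1},c_k].$$

The reflection $x\mapsto u+c_k-x$ maps this set onto $[c_{j-1},c_j]\cap[u,u+w_k]$. This proves (2.2).

Now let $w_j=m\sigma$ and $w_k=m'\sigma$, where $\sigma$ is their gcd. Use the sums

$$\sum_{l=0}^{m'-1}M_j(l\sigma)\qquad\text{and}\qquad\sum_{i=0}^{m-1}M_k(c_k-c_j+i\sigma).$$

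All arguments lie in $[0,\tau]$. Cut each category into intervals of length $\sigma$. Both sums then give $U=u$ the weight

$$\#\{(i,l):0\le i<m,\ 0\le l<m',\ u+(i+l)\sigma\in(c_j-\sigma,c_j]\}.$$

In both cases, replacing $Y$ by $D$ identifies the normalizing constant.

*Necessity.* Suppose $\theta_\kappa$ is identified. Choose a bounded interval $\mathcal B$ such that $\bar\kappa(u)=\int_{\mathcal B}\kappa(u,v)\,dv$ is not almost everywhere zero. Let $\ell$ be bounded and compactly supported, with

$$\int_{c_{j-1}-t}^{c_j-t}\ell(u)\,du=0\quad\text{for all }t\in[0,\tau].$$

For small $a$, let $Y^*(j)$ be Bernoulli with conditional success probability

$$\tfrac12+a\,\ell(U)1_{\mathcal B}(V)/f_{UV}(U,V),$$

and set the other potential outcomes to zero. The observed law does not depend on $a$, while $\theta_\kappa$ changes by $-a\int\bar\kappa\ell/E\kappa$. Hence $\int\bar\kappa\ell=0$.

Taking $\ell$ supported outside $I_j=[c_{j-1}-\tau,c_j]$ shows that $\bar\kappa$ vanishes almost everywhere outside $I_j$. Next take $\ell$ to be the real or imaginary part of $1_{I_j}(u)e^{2\pi\mathrm i\nu u/w_j}$. This shows that the Fourier transform of $\bar\kappa$ vanishes at $\nu/w_j$ for every integer $\nu\ne0$.

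The same conclusions hold for $k$. Thus $\bar\kappa$ is supported in $[c_{k-1}-\tau,c_j]$, whose length $\tau-d$ must be positive. With $u_0$ the midpoint of this interval, the entire function

$$\Phi(z)=\int\bar\kappa(u)e^{2\pi\mathrm iz(u-u_0)}du$$

satisfies $\Phi(0)>0$ and $|\Phi(z)|\le\Phi(0)e^{\pi(\tau-d)|\operatorname{Im}z|}$.

Let $N(x)$ count its zeros in $|z|\le x$. The two sets of zeros found above share only the nonzero multiples of $1/\gcd(w_j,w_k)$, and share nothing if the gcd is zero. Therefore

$$N(x)\ge2x\{w_j+w_k-\gcd(w_j,w_k)\}-4.$$

Jensen's formula gives $\int_0^RN(x)x^{-1}dx\le2(\tau-d)R$. Letting $R\to\infty$ yields $\tau-d\ge w_j+w_k-\gcd(w_j,w_k)$, which is the stated condition. ■

### 7.4 Proofs of Theorems 4.1 and 4.2

**Lemma 7.1** *Let $I\subset[0,\tau]$ be an interval, and let $a$ be a fixed function of $(T,S)$ with $|a|\le M$. Over all $e$ with $|e|,|\partial_se|\le1$ and $|\partial_te|,|\partial_s\partial_te|\le1/|I|$,*

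$$\sup_e\big|(P_n-P)(a\,e\,1\{T\in I\})\big|=O_2\big(\sqrt{P(T\in I)/n}\big).$$

*Proof.* Let $t_0$ be the left endpoint of $I$. Then

$$e(t,s)=e(t_0,0)+\int_{t_0}^t\partial_te(t',0)\,dt'+\int_0^s\partial_se(t_0,s')\,ds'+\int_{t_0}^t\!\int_0^s\partial_s\partial_te.$$

The supremum is therefore at most a sum of four averages of $|(P_n-P)(a1_{\mathcal R})|$ over rectangles $\mathcal R\subset I\times[0,1]$. The averaging measures do not depend on $e$. Each integrand has root mean square at most $M\sqrt{P(T\in I)/n}$, and Minkowski's inequality finishes the proof. ■

**Lemma 7.2** *Step 1 estimates any distance $c_l-c_{l'}\in[0,\bar x]$ with error $O_2(\eta+\Delta^\gamma1\{r\le1\})$.*

*Proof.* The weights $1/\varphi(T_i/\tau,S_i)$ are feasible in Step 1.a. Lemma 7.1 and the bound $|e'|\le1$ therefore give $\Xi=O_2(\eta)$ at the minimum.

By rescaling, $|\chi_x|\le C$, its derivatives in $t$ and $x$ are at most $C/\tau$, and $\bar x\le C\tau$. The denominator in Step 1.b thus differs from one by at most $C\Xi/\tau$. If $\Xi>c\tau$, the error is at most $\bar x\le C\Xi$. Otherwise, for $c$ small, the denominator is at least $1/2$.

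Put $H_l(x)=\tau^{-1}\int_0^\tau\chi_x(t)F(c_l-t)\,dt$. The numerator of $\widehat F_l(x)-H_l(x)$ has three parts.

- The noise is $\mathcal N(x)=n^{-1}\sum_i\omega_i\chi_x(\widehat T_i)\{1\{X_i\le l\}-F(c_l-T_i)\}$. Its terms are independent and centered given the $Z_i$. Hence $\sup|\mathcal N|\le|\mathcal N(0)|+\int_0^{\bar x}|\mathcal N'|=O_2(n^{-1/2})$.
- Replacing $T_i$ by $\widehat T_i$ inside $F$ costs $O_2(\delta)$, uniformly in $x$.
- The remainder is at most $C\Xi$. Indeed, $\chi_x(t)\{F(c_l-t)-H_l(x)\}$ integrates to zero, is bounded by $C\tau$, and has derivative bounded by $C$.

If $r>1$, then $H_l(x)=\int\chi(y)F(c_l-x-\tau y)\,dy$. If $r\le1$, Taylor's theorem gives $H_l(x)=F(c_l-x)+O(\Delta^\gamma)$. Apart from this remainder, $H_l(x)-H_{l'}(0)$ vanishes at the true distance and has slope at most $-1/L$. The claim follows. ■

**Lemma 7.3** *In cases (i) and (ii) of Theorem 4.1 there are functions $\alpha,\beta$ on $[0,\tau]$, bounded by $C$, such that $\tau^{-1}\int\alpha=1$ and, for all $s$ and all $\|\ell\|_{C^\gamma}\le1$,*

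$$\Big|\frac1\tau\int_0^\tau\{\alpha(t)A_+\ell(t,s)-\beta(t)A_-\ell(t,s)\}\,dt\Big|\le C\Delta^\gamma1\{r<2\}.$$

*In case (i) they are nonnegative.*

*Proof.* Put $\Lambda=w_j+d+w_k$. In case (i), $\Lambda\le\tau$. Take independent uniform variables $y_1,y_2$ on $[0,1]$ and $\xi$ on $[0,\tau-\Lambda]$. Define

$$T_+=\xi+d+w_k+w_jy_1,\qquad T_-=\xi+w_ky_2.$$

Both lie in $[0,\tau]$, and

$$EA_+\ell(T_+,s)=E\,\ell(-\xi-w_jy_1-w_ky_2,s)=EA_-\ell(T_-,s).\tag{7.1}$$

Let $\alpha$ and $\beta$ be $\tau$ times the densities of $T_+$ and $T_-$. If $\Lambda\le\tau/2$, they are at most 2. Otherwise $k=j+1$ and $\tau<4\Delta$, so they are at most $\tau/\min(w_j,w_k)\le4L$.

In case (ii), take $\xi=0$. Then (7.1) still holds and $T_\pm\in[0,2\Delta]$. Set $\alpha(t)=EK_{T_+}(t)$ and $\beta(t)=EK_{T_-}(t)$. These functions are bounded and reproduce the moments of $T_\pm$ of order below $\gamma$. Taylor's theorem in $t$ gives the bound. ■

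**Proof of Theorem 4.1(i)–(ii).** Let $\zeta=n^{-1/2}$ if $\gamma\ge2$ and $\zeta=\sqrt{J/n}$ if $\gamma=1$. Put

$$\epsilon_n=\zeta+\delta+\Delta^\gamma1\{r<2\}.$$

Let $\mathcal I(a,b)$ denote (3.1) with the true indices and distances. The test functions are Lipschitz. By Lemma 7.2, $\mathcal I$ therefore differs from (3.1) by $O_2(\epsilon_n)$, uniformly over feasible weights.

Consider the feasible weights $\alpha(T_i)/\varphi(T_i/\tau,S_i)$ and $\beta(T_i)/\varphi(T_i/\tau,S_i)$. Lemma 7.3 bounds their population imbalance. If $\gamma\ge2$, Lemma 7.1 with $I=[0,\tau]$ bounds the sampling error by $O_2(n^{-1/2})$.

If $\gamma=1$, note that $\partial_tA_\pm\ell$ is a difference quotient of $\ell$, so $|\partial_s\partial_tA_\pm\ell|\le2L/\Delta$. Cut $[0,\tau]$ into $\lceil r\rceil\le J$ intervals of length at most $\Delta$. Lemma 7.1 and the Cauchy–Schwarz inequality bound the sampling error by $O_2(\sqrt{J/n})$.

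By minimality, the weights chosen in Step 2 satisfy

$$\mathcal I(a,b)=O_2(\epsilon_n).\tag{7.2}$$

Write $\bar Y_k-g_k=N_+/W_+$, where

$$N_+=\frac1{nw_k}\sum_ia_iD_i1\{X_i=k\}(\widetilde Y_i-g_k),\qquad W_+=\frac1{nw_k}\sum_ia_iD_i1\{X_i=k\}.$$

Define $N_-$ and $W_-$ in the same way from $b$ and $j$. A bar denotes expectation given the first sample and all the $Z_i$, which fixes the weights. The conditional variances of the four sums are at most $CJ/n$.

Let $\ell_0(x,s)=q(c_j+x,s)$ and $\ell_1(x,s)=\partial_u\Gamma(c_j+x,s)$. By (2.3),

$$\bar W_+=\frac1n\sum_ia_iA_+\ell_0(T_i,S_i),\qquad \bar N_+=\frac1n\sum_ia_iA_+\ell_1(T_i,S_i)+O_2(\delta).$$

The same formulas hold with $b$ and $A_-$. All four conditional means are bounded. By (7.2), $\bar W_+-\bar W_-$ and $\bar N_+-\bar N_-$ are $O_2(\epsilon_n)$.

It remains to bound the denominators. If $r\ge2$, nonnegativity and the second term of (3.1) give $\bar W_+\ge1/L-O_2(\epsilon_n)$. If $r<2$, that term gives

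$$\bar W_+=\int_0^1q(c_j,s)\,ds+O(\Delta)+O_2(\epsilon_n).$$

When $\sqrt{J/n}+\epsilon_n$ is small, both denominators therefore exceed $1/(2L)$ with high probability. In that case $N_+/W_+-N_-/W_-=O_P(\sqrt{J/n}+\epsilon_n)$. When it is not small, truncation gives the same bound. ■

**Proof of Theorem 4.1(iii).** Put $w_0=0$. The weights

$$\frac{\tau}{\tau-\Delta}\,\frac{1\{w_k\le T_i\le w_k+\tau-\Delta\}}{\varphi(T_i/\tau,S_i)}$$

are feasible in Step 2′. Lemmas 7.1 and 7.2 and minimality give

$$\sup_e\Big|\frac1n\sum_ia_i^ke(T_i-w_k,S_i)-\bar e\Big|=O_2(\eta).\tag{7.3}$$

At the true $\theta$, the bracket in (3.2) equals $g_k+\varepsilon_i+(h-\widehat h)(Z_i)$ whenever $v_{ki}\ne0$. Moreover,

$$E[D\varepsilon1\{X\le k\}\mid Z]=\Gamma\big(c_{k-1}-(T-w_k),S\big),\qquad E[D\varepsilon1\{X\le k-1\}\mid Z]=\Gamma(c_{k-1}-T,S).$$

The same identities hold with $1$ and $Q$ in place of $\varepsilon$ and $\Gamma$. By (7.3) and a conditional variance bound, the left side of (3.2), divided by $n$, is $O_2(\eta)$ at the truth. The errors $x_l=\widetilde\theta_l-\theta_l$, before truncation, thus satisfy

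$$\sum_{l<k}B_{kl}x_l=O_2(\eta),\qquad B_{kl}=\frac1n\sum_iD_i(a_i^0-a_i^k)1\{X_i\le l\}.$$

Again by (7.3), $B_{kl}=\bar B_{kl}+O_2(\eta)$. Here $\bar B_{kl}$ is the average of $Q(c_l-t,s)-Q(c_l-t-w_k,s)$ over $[0,\tau-\Delta]\times[0,1]$. Assumption A3 gives

$$\bar B_{kl}/w_k\ge1/L,\qquad \bar B_{kl}/w_k=\int_0^1q(c_l,s)\,ds+O(\Delta).$$

Divide equation $k$ by $w_k$. For $k\ge2$, subtract equation $k-1$ divided by $w_{k-1}$. Since $J\eta\le\Delta$, we obtain

$$\frac{B_{k,k-1}}{w_k}x_{k-1}+\sum_{l<k-1}E_{kl}x_l=z_k,\qquad E_{kl}=O_2(\Delta),\quad z_k=O_2(J\eta).$$

By Chebyshev's inequality and a union bound, all diagonal coefficients exceed $1/(2L)$, except with probability at most $CJ^3\eta^2\le CJ\eta$. On that event, with $\rho_k=\sum_lE_{kl}^2$,

$$x_{k-1}^2\le Cz_k^2+C\rho_k\sum_{l<k-1}x_l^2.\tag{7.4}$$

Iterating gives $\sum_lx_l^2\le C(\sum_kz_k^2)\exp(C\sum_k\rho_k)$. Since $\sum_k\rho_k=O_P(1)$, this is $O_P(J^3\eta^2)$.

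Finally, $\rho_{j+1}=O_P(1/J)$, so (7.4) yields $x_j=O_P(J\eta)$ when $J\eta$ is small. Truncation covers the other case. ■

**Proof of Theorem 4.2.** Let $\nu_\pm=\bar N_\pm/\bar W_\pm$. Since $\gamma\ge2$, the proof of part (i) gives

$$\nu_+-\nu_-=O_P(\eta)=o_P(\sqrt{J/n}),\qquad W_\pm/\bar W_\pm\xrightarrow{P}1.$$

Define

$$\xi_i^+=\frac{a_iD_i1\{X_i=k\}(\widetilde Y_i-g_k-\nu_+)}{nw_k\bar W_+},$$

define $\xi_i^-$ likewise, and put $\xi_i=\xi_i^+-\xi_i^-$. The estimation error is $\sum_i\xi_i+o_P(\sqrt{J/n})$.

Conditionally, the $\xi_i$ are independent and their means sum to zero. Also $\xi_i^+\xi_i^-=0$, and $n^{-1}\sum a_i^2\ge(n^{-1}\sum a_i)^2\xrightarrow{P}1$. With probability tending to one, the conditional moments therefore satisfy

$$\sum_iE\xi_i^2\asymp J/n,\qquad\sum_i(E\xi_i)^2\le C/n,\qquad\sum_iE\xi_i^4\le C(J/n)^3.$$

Lyapunov's theorem and Chebyshev's inequality give $\sum\xi_i/(\sum\xi_i^2)^{1/2}\xrightarrow{D}N(0,1)$.

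The weighted means are within $o_P(1)$ of $g_k+\nu_+$ and $g_j+\nu_-$, and $\sum(\tilde a_i^2+\tilde b_i^2)=O_P(J/n)$. Hence $\widehat\sigma-(\sum\xi_i^2)^{1/2}=o_P(\sqrt{J/n})$. ■

### 7.5 Proofs of Theorems 4.3 and 5.1

We use two-point comparisons. Suppose two structures give sample laws with Kullback–Leibler divergence at most $1/8$. By Pinsker's inequality, no accuracy below half the gap between their values of $\theta_j$ is attainable.

Throughout, $h=0$ and $V$ is independent of all other primitives. Unless stated otherwise, the null has $g=0$ and an independent standard normal $\varepsilon$. An alternative has effects $g$ and $E[\varepsilon\mid Z,U,V]=\lambda(U)$. Its observable regression function is

$$\mu_k(t)=g_k+\frac1{p_k(t)}\int_{c_{k-1}-t}^{c_k-t}\lambda f.$$

**Lemma 7.4** *(a) If $|\lambda|\le1/4$, there is such an alternative satisfying (2.3) with divergence at most $\frac n2E\mu_X(T)^2$.*

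*(b) If $|g_k|+|\lambda|\le a\le1$, there is one with $(\varepsilon,U,V)$ independent of $Z$ and divergence at most $n\{E\mu_X(T)^2+a^4\}$.*

*Proof.* (a) Write $\mu=\mu_X(T)$ and let $\phi$ be the standard normal density. Given $(Z,U,V)$, give $Y^*(X)$ the density

$$\phi(y-\mu)\big[1+\sqrt{\pi/2}\,\{g_X+\lambda(U)-\mu\}\operatorname{sign}(y-\mu)\big].$$

It is positive and has mean $g_X+\lambda(U)$. Averaged over $U$ given $(X,Z,V)$, it is $N(\mu,1)$.

(b) Take $\varepsilon\mid U\sim N(\lambda(U),1)$. Given $(X,Z)$, the outcome is a mixture of $N(\nu,1)$ laws with $|\nu|\le a$ and $E\nu=\mu$. Its chi-square divergence from $N(0,1)$ is $Ee^{\nu\nu'}-1\le\mu^2+a^4$, where $\nu'$ is an independent copy of $\nu$. ■

**Proof of Theorem 4.3.** In each construction below, $a\to0$ as $n\to\infty$. The required norm and moment bounds therefore hold for large $n$.

(i) Let $m=\lfloor J/(eB)\rfloor\ge1$. Take a block of $m+1$ consecutive thresholds containing $c_j$. For $k$ in the block, set

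$$\theta_k=a\prod_{l\ne j}(c_j-c_l)\Big/\prod_{l\ne k}(c_k-c_l),$$

with products over the block. Set $\theta_k=0$ outside the block, and let $g_k=\sum_{l<k}\theta_l$.

These are multiples of divided-difference weights, so $\theta_j=a$ and $\sum_k\theta_k=0$. Hence

$$G(t):=E[g_X\mid T=t]=-\sum_k\theta_kF(c_k-t).$$

We have $\prod_{l\ne j}|c_j-c_l|\le m!\,\Delta^m$. The mean value theorem for divided differences then gives

$$|G(t)|\le a(Bm\Delta)^m\le ae^{-m}.$$

Let $Y^*(X)$ equal $G(T)$ plus independent standard normal noise. Then (2.4) holds with this $g$, and the divergence is at most $na^2e^{-2m}/2$. Take $a=e^m/(2\sqrt n)$.

(ii) Keep the same $g$. The intervals $[c_k-\tau,c_k]$ are disjoint. There is therefore a smooth $\Psi$, supported in $(-3,3)$, such that

$$\Psi(c_k-t)=-\sum_{l\le k}g_lp_l(t),\qquad t\in[0,\tau],\quad k=0,\dots,J.$$

Set $\lambda=\Psi'/f$ on $(-3,3)$ and zero elsewhere. Then $\mu_k=0$ for $k\le J$, and $\mu_{J+1}=G/p_{J+1}$. Since $p_{J+1}\ge2/L$, Lemma 7.4(a) allows $a=ce^m/\sqrt n$.

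(iii) Choose $0<\rho\le1$ such that every $w_k\ge(1+\rho)\tau/2$. Let $\psi$ be a fixed smooth probability density, rescaled to have support in $(-\rho\tau/2,\rho\tau/2)$. Set

$$\lambda(u)f(u)=-a\Delta\sum_{k=0}^J\psi(u-c_k+\tau/2),\qquad g_k=\frac{a\Delta}{p_k(0)}\quad(1\le k\le J),\tag{7.5}$$

and $g_0=g_{J+1}=0$.

For every $t\in[0,\tau]$, bump $k$ lies within categories $k$ and $k+1$. Its share in category $k$ does not depend on $k$. Each interior category therefore contains total bump mass exactly one, so

$$\mu_k(t)=a\Delta\{1/p_k(0)-1/p_k(t)\}.$$

Since $|p_k(t)-p_k(0)|\le Lw_k\tau$ and $p_k\ge w_k/L$, we have $|\mu_k|\le2L^3a\Delta$. In the end categories, $|\mu_k|\le La\Delta/2$.

Lemma 7.4(a) thus allows $a=cJ/\sqrt n$. Finally, $|\theta_j|\ge(a/L)\,|p_j(0)/p_{j+1}(0)-1|$. ■

**Proof of Theorem 5.1.** For the upper bounds, apply Theorem 4.1 with $\delta=0$ to the two halves of the sample. When $1<r<2$, use the recursive estimator if $J^{\gamma+1}\le\lfloor n/2\rfloor^{1/2}$, and use $\widehat\theta_{j,j+1}$ otherwise.

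For the lower bounds, let $(T,S)$ be uniform on its support. Let $U$ and $V$ be uniform on $[-4,4]$ and $[-1,2]$. Each pair of structures below shares its thresholds and has errors fully independent of $Z$.

*All $r$.* Change only $g_{j+1}$, by $a$. The divergence is at most $Cna^2\Delta$, so $R\ge c\sqrt{J/n}$.

*The case $r<1$.* Take all widths equal to $\Delta$. Choose a smooth $\psi\ge0$ supported in $(c_{j-1},c_j-\tau)$, with

$$\int\psi=\Delta,\qquad\|\psi\|_\infty\le C,\qquad\|\psi\|_{C^\gamma}\le C\Delta^{-\gamma}.$$

People with $U$ in this interval are always in category $j$. Under the null, let $\varepsilon$ have the logistic density $\phi_0$. Under the alternative, set $g_j=a$ and give $\varepsilon$, conditional on $U=u$, the density

$$\phi_0(e)+\psi(u)\{\phi_0(e+a)-\phi_0(e)\}.$$

Take $a=c\Delta^\gamma$. This density is positive because $|(\log\phi_0)'|\le1$. Its mean is $-a\psi(u)$, and A3–A4 hold.

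The average of $\psi(U)$ in category $j$ is one at every $t$. The outcome density in that category is therefore exactly $\phi_0$, and the other categories are unaffected. The two structures are observationally equivalent, so $R\ge cJ^{-\gamma}$.

*The case $1<r<2$.* Take $w_j=(1/2+r/4)\Delta$ and all other widths equal to $\Delta$. Use (7.5) with $\rho=1/r-1/2$. Then

$$|\theta_j|\ge ca,\qquad |g_k|+|\lambda|\le Ca,\qquad\|\lambda f\|_{C^\gamma}\le Ca\Delta^{-\gamma}.$$

Take $a=c\min(J/\sqrt n,J^{-\gamma})$, so that A3–A4 hold. Since $a\le\Delta$, Lemma 7.4(b) bounds the divergence by

$$Cn(a^2\Delta^2+a^4)\le Cna^2\Delta^2\le1/8.$$

Hence $R\ge c\min(J/\sqrt n,J^{-\gamma})$. Combining each case with the bound for all $r$ completes the proof. ■
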